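\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{\mathcal N}
\newcommand{\dd}{{\mathrm d}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\title[A covariance proof of the mixed-score estimate]{A covariance proof of the small-time estimate for mixed scores in diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two score-based diffusion models can be combined at sampling time by averaging their scores. In a study of diffuse optical tomography, Schneider et al.\ proved that such an average lies, locally, within $O(t)$ of the score of the diffused geometric mixture of the two densities. Their proof uses the Fokker--Planck semigroup and requires three derivatives together with global bounds involving its generator.

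We give a short, elementary proof. After a cut-off, a diffused score is the sum of a term that is linear in the log-density and a normalized covariance of two Lipschitz functions. The linear terms cancel exactly, and the covariance is bounded by a multiple of the noise variance.

The argument yields the full theorem under weaker hypotheses: the densities need only be bounded and, near the set of interest, positive with Lipschitz gradient. Examples show that neither the rate nor this order of smoothness can be improved.
\end{abstract}

\maketitle

\section{Introduction}

Score-based diffusion models generate samples by reversing a noising process, using the logarithmic gradient, or score, of the noised density \cite{Song}. Linear combinations of scores offer a way to merge such models without further training. They appear in classifier-free guidance \cite{HoSalimans}, compositional generation \cite{Du} and ensembling \cite{Razafindralambo}. In diffuse optical tomography, Schneider, Mozumder, Tamarov, Taghizadeh, Tarvainen, Helin and Duong \cite{Schneider} regularize a learned posterior score by averaging it with the score of a Gaussian posterior.

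At time zero, a convex combination of scores is the score of a geometric mixture of the densities. This is no longer true once noise has been added \cite{Du,Razafindralambo}. For guidance, where the weight exceeds one, Moufad et al.\ \cite[Propositions 1 and 2]{Moufad} express the discrepancy through the gradient of a R\'enyi divergence. They show, under regularity assumptions, that at each fixed point it is at most of the order of the noise variance. Goyal and Yadav \cite[Theorem 5]{Goyal} obtain a locally uniform bound of that order for the infinitesimal tempering of a single $C^6$ density. For convex combinations, the main theorem of \cite{Schneider}, Theorem 3.2 there, gives a locally uniform bound that is linear in the diffusion time $t$.

The proof in \cite{Schneider} shows that each of the three scores involved stays within $O(t)$ of its value at time zero \cite[Lemma 3.4]{Schneider}. It starts from the Fokker--Planck equation, bounds the growth of the associated semigroup, and integrates the generator along the orbits of the density and of its gradient. It then commutes the gradient with the semigroup and estimates a quotient. The same intermediate bound can be reached by a Taylor expansion under the Gaussian integral, a device familiar from denoising autoencoders \cite{AlainBengio}; see \cite[Proposition F.1]{Rawal} for a version with $C^5$ densities. Both routes control a term containing third derivatives, which then drops out of the difference of interest.

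\subsection{Our contribution}

We prove the theorem of \cite{Schneider} without comparing any score with its value at time zero. The part of the score that is linear in the log-density is left unestimated, since it cancels. What remains is a covariance, which is bounded in one line by two Lipschitz constants. No differential equation, semigroup, Taylor expansion or third derivative is used, and all the hypotheses of \cite{Schneider} on the generator can be dropped.

The two ingredients are known. Writing a noised score as a weighted average of the initial score is the target score identity \cite{DeBortoli}. Wibisono, Wu and Yang \cite[Lemma 8]{Wibisono} use it to bound the smoothing error of a single Lipschitz score by $O(\sqrt t)$ in $L^2$. The covariance bound is a Gaussian form of the commutator estimate of Constantin, E and Titi \cite{CET}. Our contribution is to combine them with the exact cancellation. Both are derived below, so the proof depends on none of the cited results.

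\section{Preliminaries}\label{sec:prelim}

\subsection{Diffused densities and mixed scores}

As in \cite[Section 3]{Schneider}, the noising process is the Ornstein--Uhlenbeck process on $\R^n$ with identity covariance, whose transition kernel is
\begin{equation*}
k_t(x;z)=\bigl(2\pi(1-e^{-t})\bigr)^{-n/2}
\exp\left(-\frac{|x-e^{-t/2}z|^2}{2(1-e^{-t})}\right),\qquad t>0 .
\end{equation*}
For a bounded measurable $f\ge0$ that is not zero almost everywhere, write
\begin{equation*}
(f\ast k_t)(x)=\int_{\R^n}f(z)\,k_t(x;z)\,\dd z,
\qquad
s(x,t;f)=\nabla_x\log(f\ast k_t)(x).
\end{equation*}
The score $s$ does not depend on the normalization of $f$. Given two such functions $p_1,p_2$ and $\alpha\in(0,1)$, let $q_\alpha=p_1^\alpha p_2^{1-\alpha}$ be their geometric mixture. The quantity to be estimated is
\begin{equation}\label{eq:defect}
\begin{aligned}
D(x,t)&:=\nabla_x\log\left[(p_1\ast k_t)^\alpha(p_2\ast k_t)^{1-\alpha}\right](x)-\nabla_x\log(q_\alpha\ast k_t)(x)\\
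&\phantom{:}=\alpha\,s(x,t;p_1)+(1-\alpha)\,s(x,t;p_2)-s(x,t;q_\alpha).
\end{aligned}
\end{equation}

\subsection{Scores as Gaussian averages}

Throughout, we set
\begin{equation*}
y=e^{t/2}x,\qquad \sigma=\sqrt{e^t-1},\qquad Y=y+\sigma Z,\qquad Z\sim\N(0,I),
\end{equation*}
so that $\sigma^2\le2t$ for $t\le1$. The function $k_t(x;\cdot)$ is $e^{nt/2}$ times the density of $Y$, and hence $(f\ast k_t)(x)=e^{nt/2}\,\E f(Y)$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:rough}
s(x,t;f)=e^{t/2}\,\frac{\sigma^{-1}\E[Zf(Y)]}{\E f(Y)} .
\end{equation}
If $f\in C_b^1(\R^n)$, integration by parts turns the numerator into $\E\nabla f(Y)$, so that
\begin{equation}\label{eq:smooth}
s(x,t;f)=e^{t/2}\,\frac{\E\nabla f(Y)}{\E f(Y)} .
\end{equation}

\section{Error estimate based on a covariance bound}\label{sec:main}

Fix a non-empty compact set $K\subset\R^n$ and an open set $U\supset K$. Smoothness will be required only on $U$.

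\begin{assumption}\label{ass}
The function $f:\R^n\to[0,\infty)$ is bounded and measurable. On $U$, it is positive and differentiable with locally Lipschitz gradient.
\end{assumption}

\begin{theorem}\label{thm}
Let $p_1$ and $p_2$ satisfy Assumption \ref{ass}. Then there are $C,T>0$ such that
\begin{equation*}
|D(x,t)|\le Ct\qquad\text{for all }x\in K\text{ and }0<t<T .
\end{equation*}
\end{theorem}

\begin{remark}
Theorem 3.2 of \cite{Schneider} asserts this bound on a bounded open set $\Omega$, for densities $p_1,p_2\in C_b^3(\R^n)$ with $p_1,p_2\ge m_\Omega>0$ on $\Omega$. It also assumes that $Lp_i$, $Lq_\alpha$, $L\nabla p_i$ and $L\nabla q_\alpha$ are bounded, where $Lu=\frac12(\Delta u+\nabla\cdot(xu))$. That statement follows from Theorem \ref{thm} with $K=\overline\Omega$ and $U=\{p_1p_2>0\}$, since $p_1,p_2\ge m_\Omega$ on $\overline\Omega$ by continuity. The conditions involving $L$ are not needed.
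\end{remark}

The theorem holds because, up to $O(t)$, the score depends linearly on the log-density. To state this, fix $\chi\in C_c^\infty(U)$ equal to $1$ on a neighbourhood of $K$.

\begin{lemma}\label{lem}
Let $f$ satisfy Assumption \ref{ass} and put $\ell=\chi\log f$, extended by zero outside $U$. Then, uniformly in $x\in K$ as $t\to0$,
\begin{equation}\label{eq:linear}
s(x,t;f)=e^{t/2}\,\E\nabla\ell(Y)+O(t).
\end{equation}
\end{lemma}

\begin{proof}
The function $\ell$ has compact support and Lipschitz gradient. Thus $g=e^\ell$ belongs to $C_b^1(\R^n)$ and is bounded away from zero. Let $Y'$ be an independent copy of $Y$. Since $\nabla g=g\nabla\ell$ and $\E|Y-Y'|^2=2n\sigma^2$,
\begin{equation}\label{eq:cov}
\begin{aligned}
\bigl|\E\nabla g(Y)-\E g(Y)\,\E\nabla\ell(Y)\bigr|
&=\tfrac12\bigl|\E\bigl[(g(Y)-g(Y'))(\nabla\ell(Y)-\nabla\ell(Y'))\bigr]\bigr|\\
&\le n\sigma^2\Lip(g)\Lip(\nabla\ell).
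\end{aligned}
\end{equation}
Dividing by $\E g(Y)$ and using \eqref{eq:smooth}, we get $s(x,t;g)=e^{t/2}\,\E\nabla\ell(Y)+O(t)$.

It remains to pass from $g$ to $f$. Their difference is bounded and vanishes near $K$. So there is $\delta>0$ such that, for all $x\in K$ and all small $t$, it vanishes on the ball of radius $\delta$ about $y=e^{t/2}x$. Consequently
\begin{equation*}
|f(Y)-g(Y)|\le\|f-g\|_\infty\,(\sigma|Z|/\delta)^3 .
\end{equation*}
Replacing $g$ by $f$ in \eqref{eq:rough} therefore changes the numerator by $O(\sigma^2)$ and the denominator by $O(\sigma^3)$. For $g$, the numerator is bounded by $\Lip(g)$ and the denominator is at least $\inf g>0$. Hence $s(x,t;f)=s(x,t;g)+O(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
The function $q_\alpha$ inherits Assumption \ref{ass} from $p_1$ and $p_2$. Insert \eqref{eq:linear} for these three functions into \eqref{eq:defect}. The expectations cancel, because $\chi\log q_\alpha=\alpha\,\chi\log p_1+(1-\alpha)\,\chi\log p_2$.
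\end{proof}

The constants in Lemma \ref{lem} depend on $f$ only through upper bounds for $\|f\|_\infty$, $\|\ell\|_\infty$, $\|\nabla\ell\|_\infty$ and $\Lip(\nabla\ell)$. Bounds valid for both $p_1$ and $p_2$ are valid for $q_\alpha$, so $C$ and $T$ can be chosen independently of $\alpha$.

\section{Examples}\label{sec:examples}

The following examples are not needed for the proof. In both we take $n=1$ and $x=0$, so that $Y=\sigma Z$.

\subsection{Role of the cancellation}\label{subsec:cancel}

Let $p\propto\exp(-z^2+z|z|/2)$. This density satisfies Assumption \ref{ass} with $U=\R$. It lies in $C_b^1(\R)$, and $(\log p)'(z)=-2z+|z|$ is Lipschitz. Hence \eqref{eq:smooth} and \eqref{eq:cov} apply directly with $g=p$ and $\ell=\log p$. As $\E p(Y)\to p(0)>0$, they give
\begin{equation*}
s(0,t;p)-(\log p)'(0)=e^{t/2}\sigma\,\E|Z|+O(t)=\sqrt{2t/\pi}+O(t).
\end{equation*}
A single score can thus move by an amount of order $\sqrt t$. Theorem \ref{thm} nevertheless gives $D(0,t)=O(t)$ when $p$ is mixed with, say, a Gaussian density. Bounding the change of each score separately cannot yield this.

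\subsection{Influence of the smoothness}

For $0<\beta\le1$ and $a>0$, let $f_a(z)=\exp\bigl(a(z-|z|^{1+\beta})\bigr)$. This function is positive, integrable and in $C_b^1(\R)$. Its derivative
\begin{equation*}
f_a'(z)=a\bigl(1-(1+\beta)\sgn(z)|z|^\beta\bigr)f_a(z)
\end{equation*}
is locally H\"older continuous with exponent $\beta$. Put $\kappa=(1+\beta)\,\E|Z|^{1+\beta}$. By \eqref{eq:smooth}, the symmetry of $Y$ and dominated convergence,
\begin{align*}
e^{-t/2}s(0,t;f_a)
&=a-a(1+\beta)\,\frac{\E\bigl[|Y|^\beta\sinh(a|Y|)\,e^{-a|Y|^{1+\beta}}\bigr]}{\E f_a(Y)}\\
&=a-a^2\kappa\,\sigma^{1+\beta}+o(\sigma^{1+\beta}).
\end{align*}
Choose $p_1\propto f_2$ and $p_2\propto f_1$, so that $q_\alpha\propto f_{1+\alpha}$. In \eqref{eq:defect} the terms linear in $a$ cancel, while $4\alpha+(1-\alpha)-(1+\alpha)^2=\alpha(1-\alpha)$. Therefore
\begin{equation*}
D(0,t)=-\alpha(1-\alpha)\,\kappa\,t^{(1+\beta)/2}\,(1+o(1)).
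\end{equation*}
For $\beta=1$ both densities are Gaussian, and the rate $t$ is attained. For $\beta<1$ the bound $O(t)$ fails. The Lipschitz condition on the gradient in Assumption \ref{ass} thus cannot be replaced by a H\"older condition with any exponent below one.

\section{Discussion and Conclusions}

The estimate of \cite{Schneider} comes down to two facts: geometric mixing is linear in the log-density, and two Lipschitz functions of a Gaussian vector with variance $O(t)$ have covariance $O(t)$. Using these facts directly shortens the proof and lowers the required smoothness from three bounded derivatives to a Lipschitz gradient near the set of interest. Section \ref{sec:examples} shows that this is optimal on the H\"older scale.

Like the original result, Theorem \ref{thm} is local in space and restricted to small times, and its constants depend on the dimension. It compares score fields and gives no bound on the law of the samples generated with the mixed score. The questions of discretization invariance and of an infinite-dimensional version, raised in \cite{Schneider}, are not settled here.

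\end{document}
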